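\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}

\newcommand{\ob}{\mathbf{o}}
\newcommand{\st}{\mathbf{s}}
\newcommand{\nx}[1]{\langle #1\rangle}

\begin{document}

\title{Age of Information: A Sharp Estimate of the Whittle Index for Correlated Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{age of information} measures how stale a user's knowledge of a source is. For a base-station without buffers and Bernoulli arrivals of rate $p$, Hsu showed that the Whittle index of a user with age $x$ and a new packet is $x^2/2-x/2+x/p$. We determine how much of this formula survives when arrivals are correlated. The arrival process may have any law, provided that the conditional expected wait for the next packet is at most a constant $r$. Transmissions are acknowledged and succeed independently with probability $q$. We prove that the index, taken in the vanishing-discount limit, is $qx^2/2+O(x\log x)$, with a constant that depends only on $r$ and $q$. The logarithm cannot be removed in either direction, even for deterministic arrivals with $r=40$ and $q=1$. For renewal arrivals we find the index exactly. For arrivals driven by an observed finite, irreducible and aperiodic Markov chain, we find it up to an error exponentially small in $x$.
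\end{abstract}

\section{Introduction}

Many networked applications, from vehicle coordination to remote monitoring, act on the latest status report they have received. The time since that report was generated is the \textit{age of information} \cite{kaul}. When a base-station (BS) serves many users but can transmit to only one at a time, it must keep deciding whose age to reduce.

Whittle's approach to restless bandits \cite{whittle} makes this decision by computing one number, an index, for each user separately. Hsu \cite{hsu} carried it out for a noiseless network without buffers, in which a user's packets arrive independently in each slot with probability $p$. He proved indexability and showed that the index at age $x$, when a packet has just arrived, is
\begin{equation}\label{eq:hsu}
\frac{x^2}{2}-\frac{x}{2}+\frac{x}{p}.
\end{equation}

The derivation of (\ref{eq:hsu}) rests on the optimality of a single age threshold. If the traffic is bursty, periodic or drifting, the best threshold depends on what the BS has seen. It also depends on the distant future, because moving one update displaces all later ones. This paper asks how far these effects can move the index.

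\subsection{Contributions}

We keep the bufferless network and the average-age objective of \cite{hsu}, and allow acknowledged transmissions that succeed independently with probability $q$. We replace the Bernoulli assumption by one condition: given the past, the expected wait for the next arrival is at most $r$. Neither stationarity nor mixing is required. We define the index $I$ as a limit of discounted indices and check that it yields average-cost optimal policies for a single user. We then prove the following.
\begin{itemize}
\item For every such process, $|I-qx^2/2|\le Kx\log(1+x)$, where $K$ depends only on $r$ and $q$ (Theorem~\ref{thm:main}). This is the main result.
\item The order $x\log x$ is sharp. For $q=1$ and each $x\ge2^{11}$, deterministic arrivals at most $40$ slots apart can move the index from $x^2/2$ by at least $x(\log_2x-11)$, in either direction (Theorem~\ref{thm:sharp}).
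\item For renewal arrivals the index has an exact closed form, of which (\ref{eq:hsu}) is a special case (Theorem~\ref{thm:renewal}).
\item For arrivals driven by an observed finite, irreducible and aperiodic Markov chain, the index is a quadratic in $x$ up to an exponentially small error. Two stopping problems that do not involve $x$ give its coefficients (Theorem~\ref{thm:markov}).
\end{itemize}

\subsection{Related works}

Formula (\ref{eq:hsu}) appears in \cite{hsu} and in the journal paper \cite{hmd}. Indices for deterministic packet generation over unreliable channels were found by Kadota et al.\ \cite{kadota} and, for nonlinear costs, by Tripathi and Modiano \cite{tripathi}. The closest later work is that of Ni\~no-Mora \cite{nino}, who treats the bufferless model with losses and nondecreasing costs, under both discounted and average criteria. His arrivals are still Bernoulli. Sun et al.\ \cite{sun} treat one-packet buffers with Bernoulli or periodic arrivals. We do not consider buffers or nonlinear costs.

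Correlation in time has been studied for two-state chains. Sombabu et al.\ \cite{sombabu} consider Markov ON/OFF channels, and Liu and Chen \cite{liu} consider binary Markov queries. An observed ON/OFF channel plays the same role as a bufferless arrival process, so we claim no novelty for the two-state case of our formulas.

The logarithm has a precedent in the calculus of variations. Khanin, Khmelev and Sobolevskii \cite{kks} showed that a path minimizing a quadratic action in a bounded time-dependent potential with bounded gradient has velocity $O(\log T)$ on a time interval of length $T$, and that this is sharp. From that setting we borrow the ideas of comparing average velocities across scales and of favouring one slowly accelerating path. Their theorem does not apply here. Our updates are confined to a random set of slots, and a competing schedule must be causal, so it cannot simply be an optimal schedule moved earlier.

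\section{System overview}

\subsection{Network model}

A BS serves users $u_1,\dots,u_N$ in slots $t=0,1,\dots$. At the start of slot $t$ it observes, for each user $u_i$, a symbol $O_i(t)$ from a finite set. The symbol determines the arrival indicator $\Lambda_i(t)\in\{0,1\}$ and may carry side information about later arrivals. The process $O_i$ has an arbitrary known law and is unaffected by the decisions. Different users are independent.

Let $R_i(t)=\min\{j\ge1:\Lambda_i(t+j)=1\}$. We assume throughout that
\begin{equation}\label{eq:wait}
E[R_i(t)\mid O_i(0),\dots,O_i(t)]\le r\qquad\text{for all }t.
\end{equation}
This holds with $r=L/\delta$ if, after every history, a packet arrives within $L$ slots with probability at least $\delta$. Examples are periodic arrivals and arrivals modulated by a finite irreducible Markov chain, whether the chain is observed or hidden.

The BS transmits at most one packet per slot, and a packet is discarded at the end of its arrival slot. A transmission to $u_i$ in slot $t$ succeeds if $S_i(t)=1$. The variables $S_i(t)$ are i.i.d.\ Bernoulli with mean $q_i>0$ and independent of the observations. The BS learns the outcome just after transmitting. We call a slot \textit{usable} for $u_i$ if $\Lambda_i(t)S_i(t)=1$.

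\subsection{Age of information model}

Let $X_i(t)\ge1$ be the age at $u_i$ before the decision in slot $t$. Then $X_i(t+1)=1$ if the BS transmits to $u_i$ in slot $t$ and that slot is usable for $u_i$. Otherwise $X_i(t+1)=X_i(t)+1$.

\subsection{Problem formulation}

The BS wishes to minimize
\[
\limsup_{T\to\infty}\frac1T\,E\sum_{t=1}^{T}\sum_{i=1}^NX_i(t).
\]
Our aim is to find the Whittle index for this problem. The model of \cite{hsu} is the case in which $O_i=\Lambda_i$ is i.i.d.\ and $q_i=1$.

\section{Scheduling algorithm design}

We first decouple the users and characterize the optimal policies for one user. We then derive the index, and end with the resulting scheduling algorithm.

\subsection{Restless bandits and Whittle's approach}

Whittle's relaxation imposes the transmission constraint only on average and prices it by a multiplier $C$. The network then splits into single-user sub-problems, in each of which a transmission costs $C$. The index of a state is the price at which the optimal action changes from updating to idling. We drop the subscript $i$ while studying one sub-problem.

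\subsection{Decoupled sub-problem}

A \textit{state} is a pair $\st=(x,\ob)$, where $x\ge1$ is the age and $\ob=(O(0),\dots,O(t))$ is a history of positive probability. There are countably many states. An \textit{arrival state} is one with $\Lambda(t)=1$. The \textit{action} is $a(t)=1$ to update or $a(t)=0$ to idle, and the \textit{cost} in slot $t$ is $X(t+1)+Ca(t)$. A policy is \textit{cost-optimal} if, from every state, it minimizes the limsup of the expected average cost among all causal policies. It is \textit{$\alpha$-optimal} if it minimizes the expected cost discounted by $\alpha\in(0,1)$.

Updating never raises an age, so for $C<0$ it is optimal to update in every state. For $C\ge0$ nothing is gained by updating without an arrival. States without an arrival therefore have index $0$. In the analysis we take $C\ge0$ and idle in those states.

We use a standard fact about discounted problems with countably many states, finitely many actions and nonnegative costs \cite{bertsekas}. Value iteration from zero converges to the optimal cost, this cost solves the optimality equation, and a stationary policy is optimal exactly when it attains the minimum in that equation.

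Let $U(y,\ob)$, for $y\ge0$, be the optimal discounted cost when the age after the current action is $y+1$, not counting the price of that action. It is finite because ages grow at most linearly. Put $d(y,\ob)=U(y,\ob)-U(0,\ob)$. With $\ob'$ the next history and $\Lambda'$ the next arrival indicator, the optimality equation reads
\begin{equation}\label{eq:bellman}
U(y,\ob)=y+1+\alpha E\bigl[U(y+1,\ob')-\Lambda'\,(q\,d(y+1,\ob')-C)^+\bigm|\ob\bigr].
\end{equation}
In an arrival state, updating is $\alpha$-optimal if and only if $q\,d(x,\ob)\ge C$, and idling if and only if $q\,d(x,\ob)\le C$.

\begin{lemma}\label{lem:thin}
Consider the noiseless sub-problem with price $C/q$ in which the BS observes $(O(t),S(t))$ before acting and only usable slots count as arrivals. It satisfies (\ref{eq:wait}) with $r/q$ in place of $r$, and it has the same function $U$ as the original. Every original policy induces a policy for it with the same expected cost in each slot.
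\end{lemma}
\begin{proof}
The number of arrivals up to the next usable slot is geometric with mean $1/q$ and independent of $O$. This gives the bound $r/q$. In the noiseless problem the last term of (\ref{eq:bellman}) becomes $\Lambda'S'(d-C/q)^+$, where $S'$ is the next channel variable. Its mean over $S'$ is $\Lambda'(qd-C)^+$, so the two value iterations coincide. Finally, let the induced policy take the action $a(t)S(t)$. The ages are unchanged, and $E[(C/q)a(t)S(t)]=E[Ca(t)]$.
\end{proof}

The indices of the original problem are thus $q$ times those of the noiseless one, and optimality of an index policy carries over from the noiseless problem. \textit{We therefore take $q=1$ in all remaining proofs.}

Let $\psi(x,\ob)$ equal $\min\{d(x,\ob),C\}$ in arrival states and $d(x,\ob)$ in the others. Then (\ref{eq:bellman}) gives
\begin{equation}\label{eq:diff}
d(x,\ob)-d(y,\ob)=x-y+\alpha E[\psi(x+1,\ob')-\psi(y+1,\ob')\mid\ob].
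\end{equation}

\subsection{Characterizing a cost-optimal policy}

\begin{lemma}\label{lem:disc}
We have $d(x,\ob)-d(y,\ob)\ge x-y$ for $x\ge y\ge0$. Each arrival state has a finite number $I_\alpha(x,\ob)\ge qx$ such that updating is $\alpha$-optimal exactly when $C\le I_\alpha(x,\ob)$, and idling exactly when $C\ge I_\alpha(x,\ob)$.
\end{lemma}
\begin{proof}
We show by induction along value iteration that, for $x\ge y\ge0$, the difference $d(x,\ob)-d(y,\ob)$ is a nonnegative, nondecreasing and $\alpha$-Lipschitz function of $C$. Suppose that this holds for one iterate. At an arrival,
\[
\psi(x,\ob)-\psi(y,\ob)=\min\bigl\{d(x,\ob)-d(y,\ob),\ (C-d(y,\ob))^+\bigr\},
\]
which is nonnegative, nondecreasing and $1$-Lipschitz in $C$. The same properties hold without an arrival. Now (\ref{eq:diff}) gives the claim for the next iterate, together with the lower bound $x-y$. Hence $d(x,\ob)-C$ is continuous, decreases strictly to $-\infty$, and is at least $x-C$. Its unique zero is $I_\alpha(x,\ob)$.
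\end{proof}

As in \cite{hsu}, we select cost-optimal policies by letting the discount vanish.

\begin{define}
A \textit{Whittle index} is a pointwise limit $I=\lim_nI_{\alpha_n}$, with values in $[0,\infty]$, along a sequence $\alpha_n\uparrow1$. The policy $\mu_C$ updates in state $\st$ if and only if $I(\st)>C$. The sub-problem is \textit{indexable} if $\mu_C$ is cost-optimal for every $C$ and its idle set grows from the empty set to the whole state space as $C$ goes from $-\infty$ to $\infty$.
\end{define}

Such limits exist by diagonalization. We do not claim that the limit is always unique; all our results hold for every limit. The next lemma adapts the vanishing-discount method \cite{sennott} by letting the gain depend on the observations.

\begin{lemma}\label{lem:limit}
Let $C_n\ge0$ and $C_n\to C<\infty$. Along a subsequence, the functions $d,\psi$ for $(\alpha_n,C_n)$ converge pointwise. For some function $g$, the limits satisfy
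\begin{equation}\label{eq:acoe}
g(\ob)+d(y,\ob)=y+1+E[\psi(y+1,\ob')\mid\ob],
\end{equation}
with $y\le d(y,\ob)\le ry+C$ and $1\le g\le1+r+C$.
\end{lemma}
\begin{proof}
Iterate (\ref{eq:diff}) up to the next arrival, where $0\le\psi\le C_n$. This gives $d(y,\ob)\le ry+C_n$, so a convergent subsequence exists. Let $n\to\infty$ in (\ref{eq:diff}), whose expectation is a finite sum, and put $g(\ob)=1+E[\psi(1,\ob')\mid\ob]$.
\end{proof}

\begin{theorem}\label{thm:opt}
The policy $\mu_C$ is cost-optimal for every $C$.
\end{theorem}
\begin{proof}
Let $C\ge0$. Choose $C_n\downarrow C$ so slowly that, for each state with $I(\st)\le C$, eventually $I_{\alpha_n}(\st)\le C_n$. This is possible because there are countably many states. The limit in Lemma~\ref{lem:limit} then has $d\le C$ in arrival states where $\mu_C$ idles, and $d\ge C$ where it updates. Write $\st(t)=(X(t),\ob(t))$. By (\ref{eq:acoe}), every policy satisfies
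\begin{equation}\label{eq:verify}
X(t+1)+Ca(t)+E[\psi(\st(t+1))\mid\st(t),a(t)]\ \ge\ g(\ob(t))+\psi(\st(t)),
\end{equation}
and $\mu_C$ satisfies it with equality.

Let $J_T$ denote the expected cost of the first $T$ slots. The terms $g(\ob(t))$ do not depend on the policy. Summing (\ref{eq:verify}), we obtain for any policy $\nu$
\[
J_T(\mu_C)\le J_T(\nu)+C+rE_\nu[X(T)].
\]
The ages $X(1),\dots,X(T)$ include at least $X(T)-X(0)$ distinct positive integers. Hence $E_\nu[X(T)]\le X(0)+\sqrt{2J_T(\nu)}$. Dividing by $T$ and letting $T\to\infty$ finishes the proof.
\end{proof}

We need a finer property of $\mu_C$. Write $C=\xi^2/2$ with $\xi\ge0$, and let $h(y)=\xi y-y^2/2$. Checking the two actions gives
\begin{equation}\label{eq:square}
X(t+1)+Ca(t)=\xi+\tfrac12+\tfrac12a(t)(X(t)-\xi)^2+h(X(t))-h(X(t+1)).
\end{equation}
So the BS is in effect trying to space its updates $\xi$ slots apart, with a quadratic penalty.

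Start from a state of age $x$ and relabel its slot as $0$. Put $\tau_0=-x$, let $\tau_1<\tau_2<\cdots$ be the update slots of $\mu_C$, and define the \textit{spacing errors}
\[
e_k=\tau_k-\tau_{k-1}-\xi.
\]
By (\ref{eq:wait}) and Markov's inequality, the wait for an arrival after any finite stopping time exceeds $j\lceil2r\rceil$ with probability at most $2^{-j}$. By Lemma~\ref{lem:disc}, $\mu_C$ updates at every arrival at which the age exceeds $C$. Each $\tau_k$ therefore has finite moments of all orders.

\begin{lemma}\label{lem:compare}
Let $0\le j<n$, $\sigma_0=\tau_j$ and $\sigma_m=\tau_n$. Let $\sigma_1,\dots,\sigma_{m-1}\ge0$ be stopping times with values in arrival slots, not necessarily in increasing order. Then
\[
E\sum_{k=j+1}^ne_k^2\le E\sum_{k=1}^m(\sigma_k-\sigma_{k-1}-\xi)^2 .
\]
\end{lemma}
\begin{proof}
Let $\nu$ act like $\mu_C$, except that strictly between $\tau_j$ and $\tau_n$ it updates precisely in the slots $\sigma_k$ that lie there. This policy is causal, and both policies are in the same state in slot $T=\tau_n+1$. Sum (\ref{eq:verify}) over $t<T$. Optional stopping applies because $T$ has a finite second moment, $g$ is bounded and $\psi$ grows at most linearly. Hence $\mu_C$ has no larger expected cost than $\nu$ before $T$. By (\ref{eq:square}),
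\[
E\sum_{k=j+1}^ne_k^2\le E\sum_{\ell}(\ell-\xi)^2,
\]
where $\ell$ runs over the lengths of the gaps into which the updates of $\nu$ divide $[\tau_j,\tau_n]$.

There are at most $m$ gaps, and their lengths add up to $\sum_k(\sigma_k-\sigma_{k-1})$. Each gap lies between $\sigma_{k-1}$ and $\sigma_k$ for some $k$, so $\sum\ell^2\le\sum_k(\sigma_k-\sigma_{k-1})^2$. Expanding the squares gives the lemma.
\end{proof}

\subsection{Deriving the Whittle index}

We begin with the case that has an exact answer.

\begin{theorem}\label{thm:renewal}
Suppose that $O=\Lambda$ is a renewal process with an arrival in slot $0$ and mean inter-arrival time $1/p$. Let $\pi_y=P[\Lambda(y)=1]$. In an arrival state of age $x$, the index $I_\alpha$ converges as $\alpha\uparrow1$ to
\begin{equation}\label{eq:renewal}
I(x)=\frac xp+\frac qp\sum_{y=1}^{x-1}(x-y)\pi_y .
\end{equation}
\end{theorem}
\begin{proof}
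The process in Lemma~\ref{lem:thin} regenerates at usable slots, with $p$ replaced by $qp$ and $\pi_y$ by $q\pi_y$ for $y\ge1$. So it is again enough to treat $q=1$.

At an arrival, $d(y,\ob)=d(y)$ does not depend on $\ob$. Take $C=I_\alpha(x)$, so that $d(x)=C$, and put $\phi(y)=(C-d(y))^+$. Then $\phi(0)=C$, and $\phi(y)=0$ for $y\ge x$. Let $Z$ be an inter-arrival time and $m_\alpha=E\sum_{j=0}^{Z-1}\alpha^j$. Iterating (\ref{eq:diff}) up to the next arrival gives
\[
\phi(y)=(x-y)m_\alpha+E[\alpha^Z\phi(y+Z)],\qquad 0\le y<x.
\]
Unrolling this recursion from $y=0$ yields $I_\alpha(x)=m_\alpha\sum_{y=0}^{x-1}\alpha^y\pi_y(x-y)$. Finally, $\pi_0=1$ and $m_\alpha\to1/p$.
\end{proof}

With $q=1$ and $\pi_y=p$ for $y\ge1$, formula (\ref{eq:renewal}) is (\ref{eq:hsu}). For a general process there is no regeneration, and we turn to the main result.

\begin{theorem}\label{thm:main}
There is a constant $K$, depending only on $r$ and $q$, such that for every process satisfying (\ref{eq:wait}) and every arrival state,
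\[
\Bigl|I(x,\ob)-\frac{qx^2}{2}\Bigr|\le Kx\log(1+x).
\]
In particular $I$ is finite, and the sub-problem is indexable.
\end{theorem}
\begin{proof}
Below, $K$ denotes constants that depend only on $r$, $\|\cdot\|$ is the $L^2$ norm, and $\nabla y_k=y_k-y_{k-1}$. If $\theta\ge0$ and $\lceil\theta\rceil$ is a stopping time, let $\nx\theta$ be the first arrival slot that is at least $\theta$. This is a stopping time, and $\|\nx\theta-\theta\|\le K$.

For $C=\xi^2/2$, let $x^+$ be the largest age at which $\mu_C$ idles in some arrival state, or $0$ if there is none. Note that $x^+\le C$. Let $x^-$ be the smallest age at which $\mu_C$ updates in some state. We shall prove that
\begin{equation}\label{eq:claim}
M:=\max\{x^+-\xi,\ \xi-x^-\}\le K\log(2+\xi).
\end{equation}

Suppose not. Then there is a sequence of processes with the same $r$, and of indices and prices, along which $M/\log(2+\xi)\to\infty$. All limits below are along this sequence, and in particular $M\to\infty$. We may assume that the maximum in (\ref{eq:claim}) is always attained by its first term, in which case we put $\varsigma=1$, or always by its second, in which case $\varsigma=-1$.

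Start from a state that attains the maximum, so that $x=\xi+\varsigma M$. If $\varsigma=1$, then $\tau_1\ge1$ is the next arrival and $e_1=M+\tau_1$. If $\varsigma=-1$, then $\tau_1=0$, $e_1=-M$ and $M<\xi$. By the definition of $M$, for all $k\ge1$,
\begin{equation}\label{eq:range}
e_k\ge-M,\qquad\|(e_k-M)^+\|\le K,\qquad\|e_k\|\le KM .
\end{equation}

\textit{Step 1: the extreme error persists.} We show that $e_k/M\to\varsigma$ in $L^2$ for each fixed $k\ge2$. By (\ref{eq:range}), $e_k/M$ is within $o(1)$ in $L^2$ of a variable with values in $[-1,1]$. It is therefore enough to prove that $\liminf\varsigma E[e_k]/M\ge1$.

If $\varsigma=-1$, the convergence already holds for $k=1$. If $\varsigma=1$, apply Lemma~\ref{lem:compare} between $\tau_0$ and $\tau_2$, replacing $\tau_1$ by $0$. It gives $E[\tau_1(M-e_2)]\le0$. Hence
\[
E(M-e_2)^+\le E[\tau_1(M-e_2)^+]\le E[\tau_1(e_2-M)^+]\le K,
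\]
and the convergence holds for $k=2$.

We continue by induction from these base cases. Suppose that the convergence holds for $k$, fix $\epsilon\in(0,1)$, and replace $\tau_k$ by $\nx{\tau_{k-1}+\xi+\varsigma(1-\epsilon)M}$. This is a stopping time; when $k=1$ and $\varsigma=-1$ it equals $\nx{\epsilon M}$. The errors $e_k,e_{k+1}$ become $e'$ and $e_k+e_{k+1}-e'$, where $e'/M\to\varsigma(1-\epsilon)$ in $L^2$. Lemma~\ref{lem:compare} gives
\[
E[(e_k-e')(e_{k+1}-e')]\ge0 .
\]
Since $(e_k-e')/M\to\varsigma\epsilon$ in $L^2$, we get $\liminf\varsigma E[e_{k+1}]/M\ge1-\epsilon$. Letting $\epsilon\downarrow0$ completes the induction.

\textit{Step 2: $\xi/M\to\infty$.} Otherwise $\xi/M\to c\in[0,\infty)$ along a subsequence, with $c\ge1$ if $\varsigma=-1$. Fix an integer $n>c+1$. Replace the $n$ spacings between $\tau_1$ and $\tau_{n+1}$ by $n+\varsigma$ spacings, using
\[
\sigma_k=\Bigl\langle\tau_1+\frac{kn(\xi+\varsigma M)}{n+\varsigma}\Bigr\rangle,\qquad1\le k<n+\varsigma .
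\]
By Step 1, each new error divided by $M$ tends to $\varsigma(n-c)/(n+\varsigma)$ in $L^2$. Lemma~\ref{lem:compare} then gives $n\le(n-c)^2/(n+\varsigma)$, which is false for both signs. From now on we may assume $1\le M\le\xi$.

\textit{Step 3: a causal perturbation.} An update cannot be moved earlier without foresight. Instead, we delay the preceding update by a little less than $\xi$ and let it take that update's place.

Let $\eta_1,\dots,\eta_{n+1}$ be square-integrable variables such that $\eta_k$ is known at time $\tau_k$ and $\|(-\eta_k)^+\|\le K$. Suppose that each of $\eta_1$ and $\eta_{n+1}$ is within $KM$, in $L^2$, of one of the constants $0$ and $\xi$. Put
\[
\sigma_k=\nx{\tau_k+\eta_k^+}=\tau_k+\eta_k+\rho_k,\qquad\text{so that }\|\rho_k\|\le K .
\]
Precede $\sigma_1$ by $\tau_0$ if $\eta_1$ is near $0$, and by $\tau_1$ if it is near $\xi$. Follow $\sigma_{n+1}$ by $\tau_{n+2}$ if $\eta_{n+1}$ is near $0$, and by $\tau_{n+3}$ if it is near $\xi$. By (\ref{eq:range}), the first and last errors of this sequence have norm at most $KM$. Its other errors are $e_k+\nabla\eta_k+\nabla\rho_k$ for $2\le k\le n+1$. All sums in this step run over that range. Lemma~\ref{lem:compare} gives
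\[
E\sum e_k^2\le E\sum(e_k+\nabla\eta_k+\nabla\rho_k)^2+KM^2 .
\]
Let $Q=E\sum(\nabla e_k)^2$. Summation by parts and the Cauchy--Schwarz inequality give
\[
E\sum e_k\nabla\rho_k=E\Bigl[e_{n+1}\rho_{n+1}-e_1\rho_1-\sum\rho_{k-1}\nabla e_k\Bigr]\le KM+K\sqrt{nQ}.
\]
Combining the last two displays with $(\nabla\eta_k+\nabla\rho_k)^2\le2(\nabla\eta_k)^2+2(\nabla\rho_k)^2$, we obtain
\begin{equation}\label{eq:pert0}
-E\sum e_k\nabla\eta_k\le E\sum(\nabla\eta_k)^2+K\bigl(n+M^2+\sqrt{nQ}\bigr).
\end{equation}

To bound $Q$, take $\eta_k=\xi-e_k/4$, which is allowed by (\ref{eq:range}) and $M\le\xi$. Since
\[
2\sum e_k\nabla e_k=e_{n+1}^2-e_1^2+\sum(\nabla e_k)^2,
\]
inequality (\ref{eq:pert0}) gives $Q/8\le Q/16+K(n+M^2+\sqrt{nQ})$. Hence $Q\le K(n+M^2)$. For every $n$ and every allowed $\eta$, we conclude that
\begin{equation}\label{eq:pert}
-E\sum_{k=2}^{n+1}e_k\nabla\eta_k\le E\sum_{k=2}^{n+1}(\nabla\eta_k)^2+K(n+M^2).
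\end{equation}

\textit{Step 4: comparing scales.} Define
\[
A_n=\frac1n\sum_{k=2}^{n+1}E[e_k],\qquad H_n=\sqrt{n(n+M^2)} .
\]
Let $n^*$ be the largest power of two with $H_{n^*}\le\xi$. By Step 2 it eventually exists and tends to infinity. Moreover $n^*\le\xi\le2H_{n^*}$.

For $n\le n^*$, apply (\ref{eq:pert}) with $2n$ in place of $n$. Let $\eta$ move linearly from $\xi$ to $\xi\pm H_n\ge0$ in $n$ steps, and back to $\xi$ in $n$ more. The left side equals $\pm2H_n(A_{2n}-A_n)$, and $\sum(\nabla\eta_k)^2=2(n+M^2)$. Therefore
\[
|A_{2n}-A_n|\le K\frac{n+M^2}{H_n}\le K\Bigl(1+\frac M{\sqrt n}\Bigr).
\]
Next let $\eta$ move linearly from $0$ to $\xi$, or from $\xi$ to $0$, in $n^*$ steps. Then (\ref{eq:pert}) gives $\xi|A_{n^*}|\le\xi^2/n^*+K(n^*+M^2)$. As $H_{n^*}\le\xi\le2H_{n^*}$, it follows that $|A_{n^*}|\le K(1+M/\sqrt{n^*})$.

Fix a power of two $n_0$ and add these bounds over the powers of two from $n_0$ to $n^*$. The result is
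\[
|A_{n_0}|\le K\log(2+\xi)+\frac{KM}{\sqrt{n_0}},
\]
where $K$ does not depend on $n_0$. By Step 1, $|A_{n_0}|/M\to1$. Thus $1\le K/\sqrt{n_0}$, which fails for large $n_0$. This proves (\ref{eq:claim}).

\textit{Step 5: from thresholds to the index.} Fix an arrival state with age $x$ and index $I$. Whenever $\xi^2/2<I$, the policy $\mu_C$ updates in this state, so $\xi-x\le K\log(2+\xi)$. Hence $I$ is finite and $\sqrt{2I}\le Kx$. When $\xi^2/2=I$ the policy idles, so $x-\xi\le K\log(2+\xi)$. Together these give
\begin{equation}\label{eq:sqrt}
\bigl|\sqrt{2I}-x\bigr|\le K\log(1+x).
\end{equation}
Multiplying by $\sqrt{2I}+x\le Kx$ proves the estimate. Indexability follows from the finiteness of $I$ and Theorem~\ref{thm:opt}.
\end{proof}

In (\ref{eq:hsu}) the correction to $x^2/2$ is only linear. The next theorem shows that the extra logarithm in Theorem~\ref{thm:main} is necessary.

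\begin{theorem}\label{thm:sharp}
Let $q=1$ and $x\ge2^{11}$. There are two deterministic arrival patterns, each with an arrival in slot $0$ and with consecutive arrivals at most $40$ slots apart, whose indices at age $x$ in slot $0$ satisfy respectively
\[
I\ge\frac{x^2}2+x(\log_2x-11)\qquad\text{and}\qquad I\le\frac{x^2}2-x(\log_2x-11).
\]
\end{theorem}
\begin{proof}
We plant one schedule whose spacing changes slowly, among arrivals that force other schedules to be uneven.

\textit{The planted schedule.} Let $m=\lfloor\log_2x\rfloor-8$ and $\varsigma=\pm1$. Let $\bar e_1,\dots,\bar e_n$ consist of consecutive segments numbered $l=0,\dots,m$, where segment $l$ has length $2^{l+3}$ and constant value $\varsigma(m-l)$. Then $n<x/16$ and $\bar e_n=0$. For $0\le i<j\le n$,
\begin{equation}\label{eq:slow}
\sum_{k=i+1}^j(\bar e_k-\bar e_j)^2\le12(j-i).
\end{equation}
Indeed, the segment $l\ge1$ places before that of $j$ has at most $2^{1-l}(j-i)$ indices in $(i,j]$. This is clear for $l=1$. For $l\ge2$, the segment meets $(i,j]$ only if the whole segment just before that of $j$ lies in $(i,j]$. Now use $\sum_{l\ge1}l^22^{1-l}=12$.

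Put $\xi=x+m$ if $\varsigma=-1$, and $\xi=x+1-m$ if $\varsigma=1$. In both cases $\xi>8n$. Let $\bar\tau_0=-x$ and $\bar\tau_k=\bar\tau_{k-1}+\xi+\bar e_k$, with $\bar e_k=0$ for $k>n$. Then $\bar\tau_1=0$ if $\varsigma=-1$, and $\bar\tau_1=1$ if $\varsigma=1$.

In this proof, $\tau_k$ and $e_k$ refer to any schedule with $\tau_0=-x$, and we call $\sum_ke_k^2$ its \textit{energy}. By (\ref{eq:slow}), the planted schedule has energy at most $12n$. By Cauchy--Schwarz, every schedule of energy at most $12n$ satisfies
\begin{equation}\label{eq:window}
|\tau_k+x-k\xi|\le\sqrt{12}\,n<\xi/2\qquad\text{for }k\le n .
\end{equation}

\textit{The arrivals.} Packets arrive in slots $0,\bar\tau_1,\dots,\bar\tau_n$, in every slot from $T_0=-x+(n+\frac12)\xi$ onwards, and in the \textit{background} slots
\[
-x+k\xi+y\ge0,\qquad1\le k\le n,\quad-\frac\xi2\le y<\frac\xi2,\quad y\equiv10\binom k2\pmod{20}.
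\]
Consecutive arrivals are at most $40$ slots apart, and the planted schedule is feasible.

\textit{Reduction to energy.} Take $C=\xi^2/2$. From $T_0$ onwards, Theorem~\ref{thm:renewal} with $p=1$ gives $I_\alpha(y)\to y(y+1)/2$ at age $y$, and $I_\alpha$ increases with the age by Lemma~\ref{lem:disc}. For $\alpha$ near $1$, an $\alpha$-optimal schedule therefore updates in those slots exactly when the age is at least $\xi$. Only finitely many schedules have this property, and the planted one is among them.

Consider the discounted sum of (\ref{eq:square}). The terms involving $h$ contribute $h(x)-(1-\alpha)\sum_t\alpha^th(X(t+1))$. This has the same limit for all these schedules, because their ages eventually cycle through $1,\dots,\xi$. The difference between two of their discounted costs thus tends to half the difference between their energies. For $\alpha$ near $1$, an $\alpha$-optimal schedule consequently has no more energy than the planted one.

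\textit{Such a schedule has $\tau_1=\bar\tau_1$.} By (\ref{eq:window}), each $\tau_k$ with $2\le k\le n$ is either $\bar\tau_k$ or a background slot with the same $k$. Cut $\{1,\dots,n\}$ into blocks $(i,j]$ after each $k$ with $\tau_k=\bar\tau_k$. On each block, either $\sum e_k=\sum\bar e_k$, or $j=n$ and $\bar e_j=0$. In both cases the excess energy of the block is
\[
\sum(e_k^2-\bar e_k^2)=\sum(e_k-\bar e_j)^2-\sum(\bar e_k-\bar e_j)^2 .
\]

Suppose first that $L=j-i\ge8$. The slots $\tau_{i+2},\dots,\tau_{j-1}$ are background slots. Since $\binom k2$ has second difference $1$, consecutive terms of $e_{i+3},\dots,e_{j-1}$ differ by $10$ modulo $20$. These terms contain at least $(L-4)/2$ disjoint consecutive pairs, and each pair contributes at least $50$ to the first sum on the right. By (\ref{eq:slow}), the excess is at least $25(L-4)-12L>0$.

Suppose next that $L\le7$. On the block, $\bar e_k\in\{c,c+1\}$ for some integer $c$. If $\sum e_k=\sum\bar e_k$, the excess equals $\sum(e_k-c)(e_k-c-1)$, which is nonnegative because the $e_k$ are integers. Otherwise $j=n$, so $\bar e_k=0$ on the block and the excess is again nonnegative.

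If $\tau_1\ne\bar\tau_1$, the first block has strictly positive excess. We have shown this for $L\ge8$. For $L\le7$, the values $\bar e_k$ are constant on that block, and the excess is $\sum(e_k-\bar e_1)^2>0$. The total energy would then exceed that of the planted schedule. Hence $\tau_1=\bar\tau_1$.

For $\varsigma=-1$, updating in slot $0$ is thus $\alpha$-optimal for all $\alpha$ near $1$, so $I\ge(x+m)^2/2\ge x^2/2+mx$. For $\varsigma=1$, idling is $\alpha$-optimal, so $I\le(x+1-m)^2/2\le x^2/2-(m-2)x$. The theorem follows from $m>\log_2x-9$.
\end{proof}

These patterns let the BS plan many updates ahead. When the arrival process forgets its state between distant updates, much more can be said.

Suppose that $O(t)$ is a Markov chain, and call its states \textit{phases}. The index then depends on $\ob$ only through the current phase $z$. Define
\[
b(z)=\inf_{\tau\ge1}\frac{E_z[\tau^2]}{2E_z[\tau]},\qquad v(\theta)=\inf_\tau E[(\tau-\theta)^2].
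\]
Both infima range over square-integrable stopping times of $(O(t),S(t))$ that stop in usable slots. In the first, the chain starts from $z$ in slot $0$. In the second, it is stationary and indexed by all integers.

\begin{theorem}\label{thm:markov}
Let $O(t)$ be a finite, irreducible and aperiodic Markov chain. For each phase $z$ with an arrival,
\[
I(x,z)=\frac q2\Bigl[(x+b(z))^2-v(b(z))\Bigr]+O(\gamma^x),
\]
where $\gamma<1$ and the implied constant depend only on the chain, its arrival phases and $q$.
\end{theorem}
\begin{proof}
The chain $(O(t),S(t))$ of Lemma~\ref{lem:thin} is again irreducible and aperiodic on its support, so let $q=1$. By Theorem~\ref{thm:main}, $C=I(x,z)$ is finite, and it suffices to treat large $x$. Apply Lemma~\ref{lem:limit} with $C_n=I_{\alpha_n}(x,z)$. The limits depend on $\ob$ only through the phase, and $d(x,z)=C$.

Let $\bar g$ be the stationary mean of $g$, and put $\lambda=\bar g-\frac12>0$. Let $w$ solve the Poisson equation $g(z')=\bar g+w(z')-E_{z'}[w(O(1))]$. Normalize $w$ so that its minimum over the arrival phases is $0$, attained at $z_*$, and let $\omega$ be its maximum over those phases. Summing (\ref{eq:acoe}) up to a stopping time gives
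\begin{equation}\label{eq:stop}
d(y,z')+w(z')-C=\min_{\tau\ge1}E_{z'}\bigl[\tfrac12\tau^2+(y-\lambda)\tau+w(O(\tau))\bigr].
\end{equation}
The minimum is attained at the first arrival with $d\ge C$. That time is square-integrable because $d(y,\cdot)\ge y$.

Take $(y,z')=(x,z)$ in (\ref{eq:stop}). Then $\inf_\tau E_z[\tau^2/2-(\lambda-x)\tau]$ lies in $[-\omega,\omega]$. Since $E_z[\tau]\ge1$, this implies
\begin{equation}\label{eq:lambda}
|\lambda-x-b(z)|\le\omega .
\end{equation}
Taking $y=0$ instead gives
\[
F(z'):=\min_{\tau\ge1}E_{z'}\bigl[\tfrac12(\tau-\lambda)^2+w(O(\tau))\bigr]=w(z')+\tfrac12\lambda^2-C .
\]
Consider stopping at the first visit to $z_*$ at or after time $\lambda$. From any earlier history, its expected cost is at most a constant $\kappa$ that depends only on the chain. Hence $0\le F\le\kappa$, so $\omega\le\kappa$ and $\lambda\ge x-\kappa$.

Let $x$ be so large that $\lambda^2/8>\kappa$ and $k=\lfloor\lambda/2\rfloor\ge1$. Stopping before slot $k$ is then worse than waiting for the visit just described, so we may require $\tau\ge k$. By the Markov property, $F(z')=E_{z'}[\Psi(O(k))]$, where $\Psi\in[0,\kappa]$ is the value of the stopping problem from slot $k$. The law of $O(k)$ is within $O(\gamma_0^k)$ of the stationary law, for some $\gamma_0<1$. As $F-w$ is constant, $\omega=O(\gamma_0^k)$.

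Deleting the term $w(O(\tau))$ changes $\Psi$ by at most $\omega$. The restriction to $\tau\ge k$ is harmless in the definition of $v(\lambda)$ as well. Therefore $F(z_*)=v(\lambda)/2+O(\gamma_0^k)$, that is,
\[
C=\tfrac12\bigl[\lambda^2-v(\lambda)\bigr]+O(\gamma_0^k).
\]
The function $v$ is bounded and has period $1$. It is Lipschitz, because $\sqrt v$ is $1$-Lipschitz by Minkowski's inequality. Substituting (\ref{eq:lambda}) gives the formula with error $O(x\gamma_0^{x/2})$, which is $O(\gamma^x)$ for any $\gamma\in(\sqrt{\gamma_0},1)$.
\end{proof}

An exponentially small error does occur. Two-state Markov arrivals with correlation coefficient $\beta\in(-1,1)$ form a renewal process with $\pi_y=p+(1-p)\beta^y$. For them, (\ref{eq:renewal}) becomes
\[
I(x)=\frac{qx(x-1)}2+\frac xp+\frac{q(1-p)\beta}{p(1-\beta)}\Bigl(x-\frac{1-\beta^x}{1-\beta}\Bigr).
\]

\subsection{Scheduling algorithm design}

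The index algorithm transmits to a user of largest index among those with an arrival. Theorem~\ref{thm:renewal} supplies the index for renewal traffic. For Markov traffic, Theorem~\ref{thm:markov} approximates it using two precomputed numbers per phase.

For other traffic, (\ref{eq:sqrt}) and Lemma~\ref{lem:thin} show that the index $I_i$ of a user with an arrival satisfies $|\sqrt{2I_i}-\sqrt{q_i}X_i|\le K\log(1+X_i)$. Consider two users who both have an arrival. The index algorithm ranks $u_i$ above $u_j$ whenever
\[
\sqrt{q_i}X_i-\sqrt{q_j}X_j>K\log(1+X_i)+K\log(1+X_j),
\]
where $K$ depends only on $r$, $q_i$ and $q_j$. The arrival statistics can thus affect the ranking only within a logarithmic margin.

\section{Conclusion}

We studied the Whittle index for the average age in a bufferless network with correlated arrivals and independent, acknowledged losses. Under a bound on the conditional expected wait for a packet, the index is $qx^2/2+O(x\log x)$, and this uniform error order is sharp. Renewal arrivals admit an exact formula, and observed finite, irreducible and aperiodic Markov arrivals admit one with an exponentially small error. These results concern the index itself; we have not bounded the average age that the index algorithm achieves in the $N$-user network. It would be interesting to find the corresponding sharp estimate for nonlinear costs and for networks with buffers.

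\end{document}
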